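\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{challenge}{Challenge}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ints}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{d_{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Core}{\mathrm{Core}}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{\mathbf{Var}}
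\DeclareMathOperator{\avg}{avg}

\title{Characterizing Learnable Sums of Independent Random Variables
with Unbounded Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which families $\D$ of integer distributions, possibly with
infinite support and no moments, a sum of $n$ independent members of $\D$ can
be learned in total variation distance from a number of samples independent
of $n$. Kalavasis, Stavropoulos and Zampetakis raised this question and gave
sufficient conditions, which include unimodality and bounded fourth moments.
We give a \emph{necessary and sufficient} condition, valid for every family,
once learnability is required to survive an unknown shift of the sum and an
arbitrarily small multiplicative reweighting of its terms. Without the
reweighting, we show that no finitary criterion exists. Our condition is that
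two exponents, defined from the characteristic functions of the members of
$\D$, are finite. It yields a dichotomy: either the sample complexity is
unbounded in $n$ already at one fixed accuracy, or the sums are properly
learnable from $\poly(1/\eps)$ samples and, after centering, have proper
covers of size $\poly(n)\cdot2^{\poly(1/\eps)}$. For unimodal families the
condition becomes a uniform form of Feller's stochastic compactness
condition. As an application, sums of reweighted Zipf variables with arbitrary
exponents at least $1+\alpha$ have sample complexity
$\wt\Theta(\eps^{-\max\{2,1+1/\alpha\}})$, for every $\alpha>0$.
\end{abstract}

\section{Introduction}

Let $S=X_1+\dots+X_n$ be a sum of independent integer random variables (an
SIIRV) whose terms are unknown, and possibly different, members of a known
family $\D$. We see independent samples of $S$, never of the terms, and must
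output a distribution within total variation distance $\eps$ of $S$. The
learner is \emph{proper} if its output is again a sum of at most $n$ members
of $\D$. A companion problem is to find a small \emph{proper $\eps$-cover},
that is, a short list of such sums that comes within distance $\eps$ of each
of them.

When the terms have bounded support, the number of samples does not depend on
$n$. This was proved for Bernoulli terms in \cite{DDS15}, using the covers of
\cite{DP15}, and for terms in $\{0,\dots,k-1\}$ in \cite{DDO13}. Diakonikolas,
Kane and Stewart \cite{DKS16} sharpened these bounds by estimating the Fourier
transform. For large supports the known results form no clear pattern. Bounded
moments do not suffice \cite[Observation 1.3]{DDO13}. De, Long and Servedio
\cite{DLS18} showed that terms supported on three known integers are always
easy, while four known integers of size up to $M$ can require
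$\Omega(\log\log M)$ samples.

The general positive results for infinite support are due to Kalavasis,
Stavropoulos and Zampetakis \cite{KSZ22}, who asked when such sums can be
learned. Their terms are unimodal, have modes in a fixed interval, have bounded
fourth central moments, and stay away from point masses. These assumptions
make long sums nearly Gaussian. They leave out, for example, all Zipf laws of
exponent at most $5$. A full answer to their question would meet the following
challenge.

\begin{challenge}[Characterization]\label{ch:1}
Find a property of $\D$ that is necessary and sufficient for learning its sums
from a number of samples independent of $n$.
\end{challenge}

The same paper constructs covers of size polynomial in $n$ when the terms come
from a structured exponential family. The sums in these covers may use a
larger parameter set and more than $n$ terms. This suggests a second
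challenge.

\begin{challenge}[Learning versus Covering]\label{ch:2}
Does learnability by itself imply proper covers of size polynomial in $n$?
\end{challenge}

\subsection{Our Contribution}

We resolve both challenges for all families, under one stability requirement.
Call $Q$ a \emph{$K$-reweighting} of $P$ if $P/K\le Q\le KP$ pointwise. We say
that $\D$ is \emph{stably learnable} if, for some $K>1$, sums of
$K$-reweightings of members of $\D$, shifted by an unknown integer, can be
learned from a number of samples independent of $n$. The factor $K$ may be
arbitrarily close to $1$. The families studied in
\cite{DDS15,DDO13,DKS16,DLS18} are already closed under reweighting.

Stability is a real restriction. The family of all geometric distributions is
learnable, because its sums are log-concave \cite{CDSS13}, but it is not
stably learnable. However, some restriction is unavoidable for a criterion in
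the style of the VC dimension. Section \ref{sec:warmup} shows that plain
learnability of sums has no such criterion, and that its sample complexity can
grow arbitrarily fast in $1/\eps$.

\paragraph{Results for Arbitrary Families.}
We attach to $\D$ two numbers in $[1,\infty]$, the \emph{doubling exponent}
$d$ and the \emph{halo exponent} $b$ (Definition \ref{def:exponents}). They
depend only on the moduli of the characteristic functions of the members of
$\D$.

\begin{inftheorem}[Characterization, Theorems \ref{thm:main}--\ref{thm:learn}]
A family is stably learnable if and only if $d$ and $b$ are finite. In that
case, for every $K$, the reweighted sums are properly learnable from
$b\cdot(Kd/\eps)^{O(d)}$ samples. Conversely, for every $K>1$, learning them to
accuracy $c_0(1-1/K)$, where $c_0$ is an absolute constant, takes
$d^{\Omega(1)}$ samples and also $b/\poly(d)$ samples.
\end{inftheorem}

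Thus learnability at a single accuracy implies learnability at a polynomial
rate, and tolerating a tiny reweighting implies tolerating every bounded one.
For bounded $d$ and a small fixed accuracy, the sample complexity is
$\Theta(b)$.

\begin{inftheorem}[Proper Covering, Theorem \ref{thm:cover}]
If $\D$ is stably learnable and its members have a mode at $0$, then the sums
of at most $n$ members of $\D$ have a proper $\eps$-cover of size
$\poly(n)\cdot2^{\poly(1/\eps)}$.
\end{inftheorem}

\paragraph{Results for Explicit Families.}
The criterion can be evaluated in natural cases. Let $X,X'$ be independent
draws from a member of $\D$.
\begin{itemize}
\item A unimodal family is stably learnable if and only if
$\E\min\{1,(X-X')^2/t^2\}$ decays at a uniform polynomial rate in $t$
(Theorem \ref{thm:unimodal}). No moment has to exist.
\item For Zipf laws with arbitrary exponents at least $1+\alpha$, the sample
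complexity of the reweighted sums is
$\wt\Theta(\eps^{-\max\{2,1+1/\alpha\}})$ (Corollary \ref{cor:zipf}).
\item The single assumption $\Var(X)=O(\Pr[X\ne X'])$ gives proper learning
from $\wt O(1/\eps^2)$ samples (Corollary \ref{cor:variance}). It holds under
either set of assumptions in \cite{KSZ22}.
\end{itemize}
Our results concern sample complexity and cover size. Unlike \cite{KSZ22}, we
give no bounds on running time.

\paragraph{Technical Contributions.}
We use no limit theorem. Instead, each sum defines a metric on the circle of
frequencies, and we study all these metrics together. There are three main
steps. First, we prove a Helly-type theorem, which controls an arbitrary
intersection of balls of these metrics by boundedly many of them. Second, we
show that if reweighted sums are learnable, then the H\'ajek projections
\cite{Haj68} of bounded functions of a sum have bounded metric entropy at a
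fixed scale. Together with the Helly-type theorem, this forces every one of
the metrics to be doubling. Third, we show that $O(db)$ samples locate the
metric of the unknown sum, although there are infinitely many candidates.

Several ingredients have precedents. Learning SIIRVs through the Fourier
transform is due to \cite{DKS16}. Level sets of the kind we use go back to
Hal\'asz \cite{Hal77}. For a single L\'evy process, the metric and its volume
doubling are studied in \cite{JKLS12}, and related growth conditions for a
single measure appear in \cite{Tao17}. Our Helly-type theorem is modelled on
the Baldwin--Saxl argument for subgroups \cite{BS76}. Bohr sets and
Ruzsa-type inequalities are standard in additive combinatorics \cite{TV06}.
Counting hypotheses through the few samples that determine them is the idea of
sample compression \cite{ABH18}.

\paragraph{Roadmap.}
Section \ref{sec:warmup} explains why stability is needed. Section
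\ref{sec:main} states the main theorems and carries out the three steps above.
The appendices contain the general tools, the estimators, the covers and the
applications.

\section{Warm-Up: Plain Learnability Has No Finitary Criterion}
\label{sec:warmup}

A \emph{$\D$-SIIRV of order $n$} is a random variable $a+X_1+\dots+X_{n'}$,
where $a\in\ints$, $0\le n'\le n$, and the $X_i$ are independent with laws in
$\D$. Let $m(\D,\eps)\in[1,\infty]$ be the supremum over $n$ of the number of
samples needed to learn every $\D$-SIIRV of order $n$ to accuracy $\eps$ with
probability $9/10$. The learner may know $\D$ and $n$. We call $\D$
\emph{learnable} if $m(\D,\eps)<\infty$ for all $\eps>0$. Throughout, $C$ and
$c$ denote positive absolute constants that may change from line to line.

We use Fano's inequality in the following form. Suppose that $N$ of these sums
are at pairwise total variation distance more than $2\eps$, and each has KL
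divergence at most $I$ from one common distribution. Then
\begin{equation}\label{eq:fano}
\ln N\le 2\bigl(I\cdot m(\D,\eps)+1\bigr).
\end{equation}
We also use the Gilbert--Varshamov bound: $\{\pm1\}^r$ contains $e^{r/8}$
vectors at pairwise Hamming distance at least $r/4$.

Following Lechner and Ben-David \cite{LB23}, a \emph{finitary criterion} is a
countable list of properties of families with two features. A family fails to
be learnable exactly when it has all the properties. Moreover, whenever $\D$
has one of them, there is a finite $\D_0\subseteq\D$ such that every family
containing $\D_0$ has it too. The model is the list ``the VC dimension exceeds
$j$''. They showed that general distribution classes admit no such criterion.
We adapt their diagonal argument to sums.

For $N\ge2$ and $\delta\in(0,1/2]$, let $\U(N,\delta)$ consist of the
distributions $P$ on $\{1,\dots,N\}$ with $|NP(x)-1|\le\delta$ for all $x$. By
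the two facts above, $m(\U(N,\delta),c\delta)\ge cN$.

\begin{proposition}\label{prop:warmup}
If $\delta_k\to0$, then $\D=\bigcup_k\U(N_k,\delta_k)$ is learnable, whatever
the $N_k$. Consequently, $m(\D,\eps)$ can be finite and yet grow arbitrarily
fast as $\eps\to0$, and learnability has no finitary criterion.
\end{proposition}

\begin{proof}
Fix $\eps\le1/4$ and let $N_*\ge1$ bound every $N_k$ with $\delta_k>\eps$. Let
$S$ be a $\D$-SIIRV whose $i$-th term lies in $\U(N_{(i)},\delta_{(i)})$, and
put $\sigma^2=\sum_iN_{(i)}^2\ge\Var(S)$. We show that $S$ is $O(\eps)$-close
to a histogram with $O(N_*/\eps^2)$ interval pieces. If
$\sigma\le N_*/\sqrt\eps$, this is Chebyshev's inequality.

Suppose that $\sigma>N_*/\sqrt\eps$. Write the $i$-th term as a mixture that
is exactly uniform with probability $1-\delta_{(i)}$. Let $\Sigma$ be the sum
of $N_{(i)}^2$ over the terms that come out uniform. If some
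$N_{(i)}^2\ge\eps\sigma^2$, then $\delta_{(i)}\le\eps$. Otherwise
$\E\Sigma\ge\sigma^2/2$ and $\Var(\Sigma)\le\eps\sigma^4/4$. In both cases
$\Pr[\Sigma<\eps\sigma^2]\le4\eps$. The uniform terms add up to a log-concave
variable $W$ of variance at least $\Sigma/16$, and
$\tv(W,W+1)=\max_x\Pr[W=x]\le\Var(W)^{-1/2}$ by \cite[Theorem 1.1]{BMM22}.
Hence $\tv(S,S+y)\le8\eps$ for $|y|\le\eps^{3/2}\sigma$. So flattening $S$ on
consecutive intervals of length $\lceil\eps^{3/2}\sigma\rceil$ changes it by
$O(\eps)$, and $O(\eps^{-2})$ of these intervals hold all but $\eps$ of the
mass. A distribution that is $O(\eps)$-close to a histogram with $k$ pieces
can be learned to accuracy $O(\eps)$ from $O(k/\eps^2)$ samples by the minimum
distance estimate \cite{DL01}. This proves the first claim.

Suppose that a finitary criterion exists. The family $\bigcup_N\U(N,2^{-j})$
is not learnable, so a finite subfamily $\D_j$ forces the $j$-th property.
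Then $\bigcup_j\D_j$ has all the properties, but it is learnable by the first
claim.
\end{proof}

\section{Characterization and Proper Learning of SIIRVs}\label{sec:main}

\subsection{Preliminaries and Definitions}

\noindent\textbf{Stability.}
Let $\D_K$ be the family of all $K$-reweightings of members of $\D$, and write
$m_K(\eps)=m(\D_K,\eps)$. Thus $\D$ is stably learnable if $\D_K$ is learnable
for some $K>1$.

\smallskip\noindent\textbf{Energies.}
Let $\T=\mathbb R/\ints$ and $\chi(x)=e^{2\pi ix}$. We write $|A|$ for the
Lebesgue measure of $A\subseteq\T$ and $\#B$ for the cardinality of
$B\subseteq\ints$. We identify an integer random variable with its mass
function, and put $\wh f(\theta)=\sum_xf(x)\chi(\theta x)$. For independent
$X,X'\sim P$, let
\begin{equation}\label{eq:q}
q_P(\theta)=1-|\wh P(\theta)|^2=\min_{z\in\mathbb C}\E|\chi(\theta X)-z|^2
=\tfrac12\E|1-\chi(\theta(X-X'))|^2 .
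\end{equation}
An \emph{energy} is a finite combination $\psi=\sum_it_iq_{P_i}$ with
$P_i\in\D$ and real $t_i\ge0$. It is \emph{integral} if the $t_i$ are
integers. We set
\[
Z(\psi)=\int_\T e^{-\psi},\qquad
\mu_\psi(d\theta)=\frac{e^{-\psi(\theta)}\,d\theta}{Z(\psi)}.
\]
If the terms of $S$ are $K$-reweightings of $P_1,\dots,P_n\in\D$, we say that
$S$ \emph{has energy} $\psi=\sum_iq_{P_i}$. By the middle expression in
\eqref{eq:q}, a $K$-reweighting changes $q_P$ by a factor of at most $K$.
Hence
\begin{equation}\label{eq:sandwich}
1-K\psi\le|\wh S|^2\le e^{-\psi/K}.
\end{equation}

\begin{definition}[Doubling and Halo Exponents]\label{def:exponents}
Two energies $\varphi,\psi$ are \emph{$R$-close} if
$Z(\varphi+\psi)\ge\max\{Z(\varphi),Z(\psi)\}/R$. The \emph{halo} $H_R(\psi)$
is the union of the open sets $\{\varphi<1\}$ over all energies $\varphi$ that
are $R$-close to $\psi$. The \emph{doubling exponent} $d$ and the \emph{halo
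exponent} $b$ of $\D$ are the least numbers in $[1,\infty]$ such that
\[
Z(\psi)\le2^d\,Z(2\psi)\qquad\text{and}\qquad|H_R(\psi)|\le R^b\,Z(\psi)
\]
for all energies $\psi$ and all $R\ge2$.
\end{definition}

Informally, $1/Z(\psi)$ is the number of values that the sum is likely to
take, and $d$ limits its growth when every term is repeated. The set
$\{\psi<1\}$ holds the important frequencies of the sum, and $b$ limits how
many frequencies can be important for sums that resemble it.

For $\lambda\ge1$, let $\Gamma(\lambda)=\sup_\psi Z(\psi)/Z(\lambda\psi)$.
This function is nondecreasing and submultiplicative. It satisfies
$\Gamma(2^l)\le2^{ld}$ for integers $l\ge0$, and hence
$\Gamma(\lambda)\le(2\lambda)^d$. The next lemma is proved in Appendix
\ref{app:tools}.

\begin{lemma}[Properties of Energies]\label{lem:basic}
Let $\psi,\varphi,\varphi'$ be energies. In \textup{(d)--(f)}, assume
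$d<\infty$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\sqrt\psi$ is even and subadditive.
\item The translate of $\mu_\psi$ by $\theta$ is within total variation
distance $\sqrt{\psi(\theta)/2}$ of $\mu_\psi$.
\item $\int\psi\,d\mu_\psi\le2\ln\bigl(Z(\psi/2)/Z(\psi)\bigr)\le2d$.
\item $|\{\psi\le\delta\}|\ge Z(\psi)/(2\Gamma(4d/\delta))
\ge(\delta/(16d))^dZ(\psi)$ for $0<\delta\le1$.
\item $Z(\psi+\varphi+\varphi')\,Z(\psi)\ge
2^{-5d}Z(\psi+\varphi)\,Z(\psi+\varphi')$.
\item If $\varphi$ is $R$-close to $\psi$ and $t\ge1$, then
$\{\varphi<t\}\subseteq H_{R(2t)^d}(\psi)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Bohr Sets.}
For $A\subseteq\T$ of positive measure, let
$\Lambda(A)=\{y\in\ints:\avg_{\theta\in A}|1-\chi(\theta y)|^2\le1\}$. Each
$y\in\Lambda(A)$ has $|\int_A\chi(\theta y)\,d\theta|\ge|A|/2$. Let $S,S'$ be
independent copies of a $\D_K$-SIIRV with energy $\psi$. Parseval's identity,
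Markov's inequality and \eqref{eq:sandwich} give
\begin{equation}\label{eq:bohr}
\#\Lambda(A)\le4/|A|,\qquad\Pr[S-S'\notin\Lambda(A)]\le2K\avg_A\psi .
\end{equation}

\subsection{Main Results}

Let $\eps_K=c_0(1-1/K)$, where $c_0$ is the small absolute constant fixed in
the proof of Lemma \ref{lem:hajek}.

\begin{theorem}[Characterization]\label{thm:main}
For every family $\D$ of distributions on $\ints$ and every $K>1$, the
following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $m_K(\eps_K)<\infty$;
\item $m_K(\eps)<\infty$ for all $\eps>0$;
\item $m_K(\eps)$ is bounded by a polynomial in $1/\eps$;
\item $d<\infty$ and $b<\infty$.
\end{enumerate}
\end{theorem}

Condition (iv) does not involve $K$. It is also a finitary criterion, since
the property $\max\{d,b\}>j$ is always witnessed by finitely many energies.
The theorem follows from the next two.

\begin{theorem}[Lower Bound]\label{thm:lower}
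If $K>1$ and $m=m_K(\eps_K)<\infty$, then $d\le Cm^8$ and $b\le(2d)^Cm$.
\end{theorem}

\begin{theorem}[Proper Learning]\label{thm:learn}
Let $d,b<\infty$, $K\ge1$ and $0<\eps\le1/2$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item With $\lambda=Kd/\eps$, we have
$m_K(\eps)\le b\,(\lambda\Gamma(\lambda))^C\le b\,(Kd/\eps)^{O(d)}$.
\item If $\Gamma(\lambda)=O(\lambda^\beta)$ for some $\beta>0$, then
$m_K(\eps)=\wt O(\eps^{-\max\{2,1+\beta\}})$. The hidden constant and power of
$\log(1/\eps)$ depend only on $\D$, $K$ and $\beta$.
\end{enumerate}
In both cases, the output can be required to lie in any given class
$\mathcal C$ that contains the target.
\end{theorem}

\begin{theorem}[Proper Covering]\label{thm:cover}
Let $d,b<\infty$ and $K\ge1$, and suppose that $0$ is a most likely value of
every member of $\D$. Let $\mathcal C$ be any set of unshifted sums of at most
$n$ independent members of $\D_K$. Then $\mathcal C$ has an $\eps$-cover
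contained in $\mathcal C$ of size $n^{O(d^2b)}\cdot2^{\poly(1/\eps)}$, where
the polynomial depends only on $\D$ and $K$.
\end{theorem}

The assumption on the modes only fixes the location of the sums. If the modes
lie in $[-L,L]$, the size grows by a factor of at most $2nL+1$.

\begin{theorem}[Unimodal Families]\label{thm:unimodal}
For independent $X,X'\sim P$, let $G_P(t)=\E\min\{1,(X-X')^2/t^2\}$. A family
$\D$ of unimodal distributions is stably learnable if and only if there are
$A\ge1$ and $\alpha>0$ such that
\begin{equation}\label{eq:feller}
G_P(st)\le A\,s^{-\alpha}G_P(t)\qquad\text{for all }P\in\D\text{ and }s,t\ge1.
\end{equation}
In that case $m_K(\eps)=\wt O(\eps^{-\max\{2,1+1/\alpha\}})$ for every $K$.
\end{theorem}

Condition \eqref{eq:feller} is a uniform form of Feller's condition for the
stochastic compactness of normalized i.i.d.\ sums \cite{Fel67}.

\subsection{A Helly-Type Theorem for Energies}

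Call energies $\varphi_1,\dots,\varphi_r$ \emph{independent} if there are
$\theta_1,\dots,\theta_r\in\T$ with $\varphi_i(\theta_i)\ge1/20$ and
$\varphi_k(\theta_i)\le r^{-3}$ for all $k\ne i$. The next lemma does not
assume $d<\infty$, because we will also use it to prove that $d$ is finite.

\begin{lemma}[Helly-Type Theorem]\label{lem:helly}
Let $B\ge1$, $r\ge2$ and $h=\lceil81Br^4\rceil$. Let $\mathcal F$ be a finite
set of energies, no $r$ of which are independent. Suppose that
$\int\Phi\,d\mu_\Phi\le B$ whenever $\Phi$ is a sum of at most $h$ members of
$\mathcal F$. Then there is such a sum $\Phi$ for which every
$\varphi\in\mathcal F$ satisfies $\varphi\le4$ on $\{\Phi\le1/2\}$.
\end{lemma}

\begin{proof}
Write $\mathcal F=\{\varphi_i\}$ and $\Phi_J=\sum_{i\in J}\varphi_i$. Among
index sets of size at most $h$, choose $J$ to minimize
$(10/9)^{\#J}Z(\Phi_J)$.

\emph{Step 1: $\#J<h$.} Fix $i\in J$ and let $\mu=\mu_{\Phi_{J\setminus i}}$.
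Minimality gives $\int(1-e^{-\varphi_i})\,d\mu\ge1/10$, and so
$\mu\{\varphi_i\ge1/20\}\ge1/20$. Also
$\mu\{\Phi_{J\setminus i}>40B\}\le1/40$. Hence some $\theta_i$ has
$\varphi_i(\theta_i)\ge1/20$ and $\Phi_{J\setminus i}(\theta_i)\le40B$. Join
distinct $i,k\in J$ by an edge if $\varphi_k(\theta_i)$ or
$\varphi_i(\theta_k)$ exceeds $r^{-3}$. The average degree is at most
$80Br^3$. If $\#J=h$, Tur\'an's theorem gives $r$ pairwise nonadjacent
indices. Their energies are independent, which is excluded.

\emph{Step 2: the choice $\Phi=\Phi_J$ works.} The conclusion is clear for
$\varphi_i$ with $i\in J$. For any other $\varphi\in\mathcal F$, Step 1 and
minimality give $\int(1-e^{-\varphi})\,d\mu_\Phi\le1/10$. So
$\mu_\Phi\{\varphi>1\}<0.16$. If $\Phi(\theta)\le1/2$, then
$\mu_\Phi\{x:\varphi(x+\theta)>1\}<0.66$ by Lemma \ref{lem:basic}(b). Thus
some $x$ has $\varphi(x)\le1$ and $\varphi(x+\theta)\le1$. Subadditivity gives
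$\varphi(\theta)\le4$.
\end{proof}

The halo is a union of sublevel sets. The corresponding intersection is the
\emph{core},
\[
\Core_R(\psi,\delta)=\{\theta:\varphi(\theta)\le\delta
\text{ for every energy $\varphi$ that is $R$-close to }\psi\}.
\]
Doubling alone guarantees that cores are large.

\begin{lemma}[Large Cores]\label{lem:core}
If $d<\infty$, there is $p\le(2d)^C$ such that
$|\Core_R(\psi,\delta)|\ge R^{-p}Z(\psi)/\Gamma(1/\delta)$ for all energies
$\psi$, all $R\ge2$ and all $0<\delta\le1$.
\end{lemma}

\begin{proof}
Suppose that $\varphi_1,\dots,\varphi_r$ are independent, with $r\ge100$.
Scale them down so that $\varphi_i(\theta_i)=1/20$, and put
$\Phi=\sum_i\varphi_i$. Each subset sum $\theta_J=\sum_{i\in J}\theta_i$ has
$\sqrt{\Phi(\theta_J)}\le r$. If $i$ lies in exactly one of $J$ and $J'$, then
\[
\sqrt{\varphi_i(\theta_J-\theta_{J'})}\ge20^{-1/2}-r^{-1/2}>1/10 .
\]
So the $2^r$ sets $\theta_J+\{\Phi\le1/400\}$ are disjoint. They lie in
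$\{\Phi\le4r^2\}$, which has measure at most
$eZ(\Phi/(4r^2))\le e(8r^2)^dZ(\Phi)$. Lemma \ref{lem:basic}(d) now gives
$2^r\le(Cdr^2)^d$. This fails for a suitable $r=O(d^2)$, so for this $r$ no
$r$ energies are independent.

The core is an intersection of closed sets, hence of countably many of them.
It therefore suffices to bound the measure of
$\bigcap_{i\le N}\{\varphi_i\le\delta\}$ for finitely many $\varphi_i$ that
are $R$-close to $\psi$. Apply Lemma \ref{lem:helly} to the energies
$4\varphi_i/\delta$, with $B=2d$. The intersection then contains
$\{\sum_{i\in J}\varphi_i\le\delta/8\}$ for some $J$ with
$\#J\le h=O(d^9)$. Repeated use of Lemma \ref{lem:basic}(e) gives
\[
Z\Bigl(\sum_{i\in J}\varphi_i\Bigr)\ge
Z\Bigl(\psi+\sum_{i\in J}\varphi_i\Bigr)\ge(2^{5d}R)^{-h}Z(\psi).
\]
We conclude by Lemma \ref{lem:basic}(d), since
$2\Gamma(32d/\delta)\le(128d)^d\,\Gamma(1/\delta)$.
\end{proof}

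\subsection{Learnability Forces Finite Exponents}

In this subsection we prove Theorem \ref{thm:lower}. Fix $K>1$ with
$m=m_K(\eps_K)<\infty$, and let $\gamma=10^{-3}$. For a sum
$S=X_1+\dots+X_n$ of independent members of $\D$, the \emph{H\'ajek
projection}
\[
\Pi F=\sum_i\bigl(\E[F\mid X_i]-\E F\bigr)
\]
is an orthogonal projection on $L^2(X_1,\dots,X_n)$. Here $\|\cdot\|$ denotes
the norm of that space. We have
\begin{equation}\label{eq:projchar}
\Pi\chi(\theta S)=\sum_i\bigl(\chi(\theta X_i)-\wh X_i(\theta)\bigr)
\prod_{l\ne i}\wh X_l(\theta).
\end{equation}
The following lemma is the only place where the lower bound uses reweighting.

\begin{lemma}[Entropy of Projections]\label{lem:hajek}
The set of all $\Pi g(S)$, where $g:\ints\to\mathbb C$ and $|g|\le1$, splits
into $e^{Cm}$ parts of diameter at most $\gamma$.
\end{lemma}

\begin{proof}
Let $\gamma_1=\gamma/4$ and $c_0=\gamma_1^4/200$. By treating real and
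imaginary parts separately, it suffices to prove $\ln N\le Cm$ whenever
$g_1,\dots,g_N:\ints\to[-1,1]$ have projections $v_j=\Pi g_j(S)$ at pairwise
distance at least $\gamma_1$.

Write $v_j=\sum_iv_{j,i}(X_i)$, where $v_{j,i}$ has mean zero and
$|v_{j,i}|\le2$. Put $s=(1-1/K)\gamma_1^2/8$. Multiplying the law of $X_i$ by
$1+sv_{j,i}$ is a $K$-reweighting. Let $S_j$ be the sum of the reweighted
terms. The joint law of these terms has density
\[
f_j=\prod_i\bigl(1+sv_{j,i}(X_i)\bigr)=1+sv_j+\rho_j
\]
with respect to the original one, where $\rho_j$ collects the products of two
or more factors. These products are orthogonal and $\|v_j\|\le1$. Hence
$\|\rho_j\|^2\le e^{s^2}-1-s^2\le s^4$ and
$D_{KL}(S_j\,\|\,S)\le\ln\|f_j\|^2\le s^2\le1$. For $j\ne k$ and $g=g_j-g_k$,
\[
4\,\tv(S_j,S_k)\ge\E\bigl[(f_j-f_k)\,g(S)\bigr]
\ge s\|v_j-v_k\|^2-4s^2\ge s\gamma_1^2/2 .
\]
So $\tv(S_j,S_k)>2\eps_K$, and \eqref{eq:fano} applies.
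\end{proof}

The \emph{$\psi$-diameter} of a subset of $\T$ is the supremum of
$\psi(\theta-\theta')$ over its pairs of points. We first deduce a doubling
property for integral energies at small scales.

\begin{claim}[Small Scales]\label{cl:small}
Let $0<\delta\le u\le1/2$. For an integral energy $\psi$, the set
$\{\psi\le u\}$ splits into $(4u/\delta)^{Cm}$ parts of $\psi$-diameter at
most $\delta$. For $P\in\D$, the whole circle splits into $\delta^{-Cm}$ parts
of $q_P$-diameter at most $\delta$.
\end{claim}

\begin{proof}
Let $S$ be a sum of terms $X_i\sim P_i\in\D$ with $\psi=\sum_iq_{P_i}$. By
Lemma \ref{lem:hajek}, the circle splits into $e^{Cm}$ parts on each of which
both $\Pi\chi(\theta S)$ and $\wh S(\theta)$ vary by at most $\gamma$. Let
$\theta,\theta'$ lie in one part.

If $S$ is a single term with law $P$, then
$q_P(\theta-\theta')\le\|\chi(\theta S)-\chi(\theta'S)\|^2
\le4\gamma^2\le1/8$.
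For general $S$, suppose also that $\psi(\theta),\psi(\theta')\le1/2$, so that
$|\wh S|^2\ge1/2$ at both points. Then the vectors
$\Pi\chi(\theta S)/\wh S(\theta)$ and $\Pi\chi(\theta'S)/\wh S(\theta')$ are
within $4\gamma$ of each other. By \eqref{eq:projchar} and \eqref{eq:q},
\[
\frac18\ge16\gamma^2\ge\sum_i\E\left|\frac{\chi(\theta X_i)}{\wh P_i(\theta)}
-\frac{\chi(\theta'X_i)}{\wh P_i(\theta')}\right|^2
\ge\sum_iq_{P_i}(\theta-\theta')=\psi(\theta-\theta').
\]
So $\{\psi\le1/2\}$ splits into $e^{Cm}$ parts of $\psi$-diameter at most
$1/8$.

Apply this to the integral energy $4^j\psi$, for $j\ge0$. Any set inside a
translate of $\{\psi\le4^{-j}/2\}$, and in particular any set of
$\psi$-diameter at most $4^{-j}/2$, splits into $e^{Cm}$ parts of
$\psi$-diameter at most $4^{-j-1}/2$. Both statements follow by iteration.
\end{proof}

To pass to real coefficients we will round them at random. This is accurate
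only at frequencies where every $q_P$ is small. The next two claims show that
we can restrict attention to such frequencies.

\begin{claim}[No Large Independent Sets]\label{cl:indep}
There is $r=O(m)$ such that, for every $L\ge1$, no $r$ of the energies $Lq_P$,
$P\in\D$, are independent.
\end{claim}

\begin{proof}
Suppose that $Lq_{P_1},\dots,Lq_{P_r}$ are independent, with witnesses
$\theta_i$ and $r\ge3600$. We show that $r\le Cm$. Put
$x_i=q_{P_i}(\theta_i)$ and $n_i=\lceil1/(4x_i)\rceil\le6L$. Let
$S=S_1+\dots+S_r$, where the block $S_i$ is a sum of $n_i$ copies of $P_i$ and
all terms are independent. The number $\omega_i=\E\chi(\theta_i(S-S_i))$
satisfies $1-|\omega_i|^2\le6/r^2$. Define
\[
U_i=\chi(\theta_iS)-\wh S(\theta_i),\qquad
V_i=\omega_i\bigl(\chi(\theta_iS_i)-\wh S_i(\theta_i)\bigr).
\]
Then $U_i$ is a function of $S$, and
$\|U_i-V_i\|=\sqrt{1-|\omega_i|^2}\le3/r$. The $V_i$ are independent and
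centered, with $|V_i|\le2$ and $\|V_i\|\le1$. Their projections are
orthogonal, and \eqref{eq:projchar} gives
\[
\|\Pi V_i\|^2=|\omega_i|^2\,n_ix_i(1-x_i)^{n_i-1}
\ge\tfrac3{16}|\omega_i|^2\ge\tfrac18 .
\]
For $\sigma\in\{\pm1\}^r$ put $U_\sigma=r^{-1/2}\sum_i\sigma_iU_i$, and define
$V_\sigma$ in the same way. Then $\|U_\sigma-V_\sigma\|\le3/\sqrt r\le1/20$
and $\E|V_\sigma|^4\le3+4/r\le4$.

Let $\lambda=1/40$, and let $g_\sigma(S)$ be the point of the closed unit disc
nearest to $\lambda U_\sigma$. The nearest-point map is $1$-Lipschitz and
moves $z$ by at most $|z|^2$. Therefore
$\|g_\sigma(S)-\lambda V_\sigma\|\le\lambda/20+2\lambda^2=\lambda/10$. If
$\sigma,\sigma'$ differ in at least $r/4$ places, then
\[
\|\Pi g_\sigma(S)-\Pi g_{\sigma'}(S)\|\ge\lambda(8^{-1/2}-1/5)>\gamma .
\]
The Gilbert--Varshamov bound and Lemma \ref{lem:hajek} give $r\le Cm$.
\end{proof}

\begin{claim}[A Common Partition]\label{cl:common}
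There is $L_0=O(m^8)$ such that, for every $L\ge L_0$ and every finite
$\D_0\subseteq\D$, the circle splits into $L^{Cm^7}$ parts, each of which has
$q_P$-diameter at most $4/L$ for all $P\in\D_0$.
\end{claim}

\begin{proof}
Let $2\le h\le L$, and let $\Phi$ be a sum of at most $h$ energies of the form
$Lq_P$. Intersect the partitions of the circle given by Claim \ref{cl:small}
with $\delta=1/(2Lh)$. This yields at most $L^{C_1mh}$ parts of
$\Phi$-diameter at most $1/2$, for an absolute constant $C_1$. In particular,
$v=|\{\Phi\le1\}|\ge L^{-C_1mh}$. Claim \ref{cl:small}, applied to $\Phi/L$,
also gives $|\{\Phi\le u\}|\le(4u)^{Cm}v$ for $1\le u\le L/2$. Suppose that
\begin{equation}\label{eq:Llarge}
e^{-\lfloor L/2\rfloor/2}\le L^{-C_1mh}.
\end{equation}
Since $Z(\Phi)\ge v/e$, we then have
\[
Z(\Phi/2)\le v+v\sum_{u=1}^\infty e^{-(u-1)/2}(4u)^{Cm}\le(Cm)^{Cm}Z(\Phi).
\]
By Lemma \ref{lem:basic}(c), $\int\Phi\,d\mu_\Phi\le B$ for some $B=O(m^2)$
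that does not depend on $h$ or $L$.

Now take $r$ from Claim \ref{cl:indep} and $h=\lceil81Br^4\rceil=O(m^6)$. Then
\eqref{eq:Llarge} holds for all $L\ge L_0$, with $h\le L_0=O(m^8)$. Apply
Lemma \ref{lem:helly} to $\{Lq_P:P\in\D_0\}$. For the resulting $\Phi$, each
part of the partition above has $Lq_P$-diameter at most $4$ for all
$P\in\D_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: The doubling exponent.}
Let $\psi=\sum_{P\in\D_0}t_Pq_P$ be an energy. Suppose that
$\theta_1,\dots,\theta_N\in\{\psi\le1/16\}$ satisfy
$\psi(\theta_j-\theta_k)>1/64$ for $j\ne k$. Apply Claim \ref{cl:common} with
$L=L_0+C\ln(2N)$. One part contains $N'\ge NL^{-Cm^7}$ of the points.

Let $\psi'=\sum_Pn_Pq_P$, where the $n_P$ are independent Poisson variables
with means $t_P$. If $x$ is a difference of two distinct points among the
$N'$, then $\E\psi'(x)=\psi(x)\in(1/64,1/4]$ and every $q_P(x)$ is at most
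$4/L$. By the Chernoff bound, $\psi'(x)\in(1/128,1/2]$ except with probability
$2e^{-cL}<N^{-2}$. So some integral energy $\psi'$ has this property for all
the differences. After a translation, the $N'$ points lie in
$\{\psi'\le1/2\}$, and Claim \ref{cl:small} gives $N'\le e^{Cm}$. Hence
$\ln N\le Cm^7\ln(L_0+C\ln(2N))$, which forces $\ln N\le Cm^8$.

Taking a maximal such set of points shows that
$|\{\psi\le1/16\}|\le e^{Cm^8}|\{\psi\le1/64\}|$. Energies form a cone, so
$|\{\psi\le u\}|\le e^{Cm^8}|\{4\psi\le u\}|$ for all $u>0$. Since
$Z(\psi)=\int_0^\infty e^{-u}|\{\psi\le u\}|\,du$, we obtain
$Z(\psi)\le e^{Cm^8}Z(4\psi)$. Thus $d\le Cm^8$.

\smallskip\noindent\textbf{Step 2: A reference distribution.}
Fix an energy $\psi$ and $R\ge2$, and write $H=H_R(\psi)$. For $l\ge1$ let
$\Lambda_l=\Lambda(\Core_R(\psi,2^{-l}))$. By Lemma \ref{lem:core} and
\eqref{eq:bohr}, $\#\Lambda_l\le4R^p2^{ld}/Z(\psi)$. Let $Q$ be the mixture
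that is uniform on $\Lambda_l$ with probability $2^{-l}$, and let $\ell(y)$ be
the least $l$ with $y\in\Lambda_l$, or $\infty$ if there is none. Then
\begin{equation}\label{eq:Q}
\ln(1/Q(y))\le\ln\bigl(4R^p/Z(\psi)\bigr)+(d+1)\ell(y).
\end{equation}

\smallskip\noindent\textbf{Step 3: One sum for each frequency of the halo.}
Let $\theta\in H$. Choose $\varphi=\sum_Pt_Pq_P$ that is $R$-close to $\psi$
and has $\varphi(\theta)<1$. Draw independent Poisson numbers $n_P$ with means
$t_P/40$, and put $\psi'=\sum_Pn_Pq_P$. Given these numbers, let $S,S'$ be
independent sums, each with $n_P$ terms of law $P$. Then
$\E\psi'(\theta)\le1/40$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
\[
\E Z(\psi')\le Z(\varphi/80)\le160^dZ(\varphi)\le160^dR\,Z(\psi).
\]
By \eqref{eq:bohr}, $\Pr[S-S'\notin\Lambda_l]\le2^{-l}/20$, and so
$\E\ell(S-S')\le2$.

By Markov's inequality, we can fix the $n_P$ so that all three bounds hold up
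to a factor $4$. We can then fix a value $a$ of $S'$ with $\E\ell(S-a)\le8$.
Put $S_\theta=S-a$ and $W=4\cdot160^dR\,Z(\psi)$. By \eqref{eq:sandwich},
\[
|\wh S_\theta(\theta)|\ge0.9,\qquad
\sum_xS_\theta(x)^2=\int_\T|\wh S_\theta|^2\le W .
\]
Jensen's inequality and \eqref{eq:Q} give
$D_{KL}(S_\theta\,\|\,Q)\le\ln W+\E\ln(1/Q(S_\theta))\le C(p+d)\ln R$.

\smallskip\noindent\textbf{Step 4: The halo exponent.}
Each set $\{|\wh S_\theta|\ge1/2\}$ has measure at most $4W$. So we can
greedily choose $N\ge|H|/(4W)$ points $\theta_j\in H$ with
$|\wh S_{\theta_j}(\theta_k)|<1/2$ for $j<k$. The Fourier transforms of
$S_{\theta_j}$ and $S_{\theta_k}$ differ by more than $0.4$ at $\theta_k$.
Hence these sums are at total variation distance more than $0.2$. By
\eqref{eq:fano}, $\ln(|H|/Z(\psi))\le C(p+d)\,m\ln R$. Thus $b\le(2d)^Cm$.
\end{proof}

\subsection{Locating the Energy of an Unknown Sum}

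The main difficulty for the learner is that the energy of the target is
unknown. We choose an energy of nearly maximal $Z$ that explains half of the
observed differences, and prove that this rule does not overfit.

\begin{lemma}[Locating the Energy]\label{lem:locate}
Let $d,b<\infty$ and $K\ge1$. Put $m_1=\lceil48db\rceil$,
$M_0=\lceil1600Kd\rceil$ and $R_*=M_0^{6d}$. There is a map from
$\ints^{2m_1}$ to energies with the following property. Applied to $2m_1$
samples of a $\D_K$-SIIRV with energy $\psi$, it returns an energy that is
$R_*$-close to $\psi$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Pair the samples to get independent copies $Y_1,\dots,Y_{m_1}$ of $Y=S-S'$.
Say that $\varphi$ \emph{captures} $y\in\ints$ if
$|1-\chi(\theta y)|^2\le\varphi(\theta)$ for all $\theta$. Among the energies
that capture at least half of the $Y_i$, return one whose value of $Z$ is at
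least half of the supremum. If there is none, return $0$.

\smallskip\noindent\textbf{Step 1: A multiple of $\psi$ is a candidate.}
Let $\Phi=40Kd\,\psi$ and $g(y)=\int\chi(xy)\,\mu_\Phi(dx)$, which is real.
Translating $\mu_\Phi$ by $\theta$ multiplies $g(y)$ by $\chi(\theta y)$. So
$|1-\chi(\theta y)|\,|g(y)|\le\sqrt{2\Phi(\theta)}$ by Lemma
\ref{lem:basic}(b), and $8\Phi$ captures every $y$ with $g(y)\ge1/2$. By
\eqref{eq:sandwich} and Lemma \ref{lem:basic}(c),
\[
\E[1-g(Y)]=\int(1-|\wh S|^2)\,d\mu_\Phi\le K\int\psi\,d\mu_\Phi\le1/20 .
\]
Thus $8\Phi$ captures $Y$ with probability at least $0.9$. By Hoeffding's
inequality, it captures half of the $Y_i$ except with probability $e^{-15}$.
When it does, the output $\varphi$ satisfies
\begin{equation}\label{eq:notsmall}
Z(\varphi)\ge Z(8\Phi)/2\ge M_0^{-d}Z(\psi).
\end{equation}
For $M\in\{M_0,2M_0,4M_0,\dots\}$, call an energy $\varphi$ \emph{$M$-bad} if
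it satisfies \eqref{eq:notsmall} and
\[
M^{5d}\le Z(\varphi)/Z(\varphi+\psi)<(2M)^{5d}.
\]
An energy that satisfies \eqref{eq:notsmall} and is not $M$-bad for any $M$ is
$R_*$-close to $\psi$. It remains to show that bad energies are unlikely to be
candidates.

\smallskip\noindent\textbf{Step 2: A bad energy is refuted at many frequencies.}
Fix $M$ and let $\rho(\theta)=\Pr[\,|1-\chi(\theta Y)|\le1/M\,]$. On this
event, $|M^{-1}\sum_{k=0}^{M-1}\chi(k\theta Y)|\ge1/2$. Taking second moments
and using \eqref{eq:sandwich},
\[
\rho(\theta)\le\frac4M+\frac8M\sum_{k=1}^{M-1}e^{-\psi(k\theta)/K}.
\]
Let $\varphi$ be $M$-bad and $A=\{\varphi\le M^{-2}\}$, so that
$|A|\ge(16dM^2)^{-d}Z(\varphi)$. For $\theta\in A$ and $1\le k<M$ we have
$\varphi(k\theta)\le1$. The map $\theta\mapsto k\theta$ preserves Lebesgue
measure on $\T$. Hence
\[
\int_Ae^{-\psi(k\theta)/K}d\theta\le e\,Z(\varphi+\psi/K)
\le e(2K)^dM^{-5d}Z(\varphi)\le\frac{|A|}{8M}.
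\]
So $\avg_A\rho\le5/M$. The set $G_\varphi=\{\theta\in A:\rho(\theta)\le10/M\}$
therefore has measure at least $|A|/2\ge M^{-4d}Z(\psi)$. Since $\varphi$ is
$M^{7d}$-close to $\psi$, this set lies in $H_{M^{7d}}(\psi)$.

\smallskip\noindent\textbf{Step 3: All bad energies at once.}
Let $E_M$ be the random set of $\theta\in H_{M^{7d}}(\psi)$ such that
$\rho(\theta)\le10/M$ and $|1-\chi(\theta Y_i)|\le1/M$ for at least half of
the $i$. Since $40/M\le M^{-1/2}$,
\[
\E|E_M|\le M^{7db}Z(\psi)\cdot2^{m_1}(10/M)^{m_1/2}\le M^{-5db}Z(\psi).
\]
If any $M$-bad energy $\varphi$ captures half of the $Y_i$, then
$G_\varphi\subseteq E_M$. By Markov's inequality, this has probability at most
$M^{4d-5db}\le1/M$. Summing over $M$, the total failure probability is at most
$e^{-15}+2/M_0<0.01$.
\end{proof}

Once such an energy is known, its halo contains all the important frequencies
of the target, and its cores describe where the mass of the target lies.
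Appendices \ref{app:learn} and \ref{app:cover} turn this into estimators and
covers.

\appendix

\section{General Tools: The Proof of Lemma \ref{lem:basic}}\label{app:tools}

By \eqref{eq:q}, every energy has the form
\begin{equation}\label{eq:levy}
\psi(\theta)=\sum_{y\ne0}\nu(y)(1-\cos2\pi\theta y)
\end{equation}
for a finite measure $\nu$.

(a) The number $\sqrt{\psi(\theta-\theta')}$ is the distance between
$y\mapsto\chi(\theta y)$ and $y\mapsto\chi(\theta'y)$ in $L^2(\nu/2)$.

(b) The inequality $(1-\cos s)(1-\cos t)\ge0$ and \eqref{eq:levy} give
$\psi(x+\theta)+\psi(x-\theta)\le2\psi(x)+2\psi(\theta)$. Since $\mu_\psi$ is
symmetric, its KL divergence from its translate equals
\[
\tfrac12\int\bigl(\psi(x+\theta)+\psi(x-\theta)-2\psi(x)\bigr)\,\mu_\psi(dx)
\le\psi(\theta).
\]
Pinsker's inequality finishes the proof.

(c) Apply Jensen's inequality to
$\int e^{\psi/2}d\mu_\psi=Z(\psi/2)/Z(\psi)$.

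(d) Let $\lambda=4d/\delta$. By (c) and Markov's inequality,
$1/2\le\mu_{\lambda\psi}\{\psi\le\delta\}\le
|\{\psi\le\delta\}|/Z(\lambda\psi)$.

(e) Let $F=\psi/2+\varphi$ and $G=\psi/2+\varphi'$, and let $*$ denote
convolution on $\T$. By (a), $\psi(z)\le2\psi(x)+2\psi(z-x)$. Hence
$e^{-\psi-\varphi}*e^{-\psi-\varphi'}\le e^{-\psi/4}\,(e^{-F}*e^{-G})$.
Integrating, and using Cauchy--Schwarz and evenness,
\[
\bigl(Z(\psi+\varphi)Z(\psi+\varphi')\bigr)^2
\le Z(\psi/2)\int(e^{-F}*e^{-G})^2
=Z(\psi/2)\int(e^{-F}*e^{-F})(e^{-G}*e^{-G}).
\]
In the same way,
$e^{-F}*e^{-F}\le e^{-F/4}(e^{-F/2}*e^{-F/2})\le e^{-F/4}Z(F)$, and likewise
for $G$. So the right-hand side is at most
\[
Z(\psi/2)\,Z(F)\,Z(G)\,Z\bigl((F+G)/4\bigr)\le
2^{5d}Z(\psi)\,Z(\psi+\varphi)\,Z(\psi+\varphi')\,Z(\psi+\varphi+\varphi').
\]

(f) We have $Z(\psi+\varphi/t)\ge Z(\psi+\varphi)$ and
$Z(\varphi/t)\le(2t)^dZ(\varphi)$. So $\varphi/t$ is $R(2t)^d$-close to
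$\psi$. \qed

\section{The Proof of Theorem \ref{thm:learn} (Proper Learning)}
\label{app:learn}

Let the target $S\in\mathcal C$ have energy $\psi$. Both learners first run
Lemma \ref{lem:locate} to obtain $\varphi$. We condition on the event that
$\varphi$ is $R_*$-close to $\psi$. Then $Z(\varphi)$ and $Z(\psi)$ are within
a factor $R_*$ of each other. Let $S_m$ be the empirical distribution of $m$
fresh samples. For every distribution $\wt S$ and every finite
$B\subseteq\ints$,
\begin{equation}\label{eq:window}
\tv(S,\wt S)=\sum_x\bigl(S(x)-\wt S(x)\bigr)_+
\le\Pr[S\notin B]+\|S-\wt S\|_{\ell^1(B)}.
\end{equation}

\subsection{Part (i): Thresholding inside the Halo}

Let $\tau=(\lambda\Gamma(\lambda))^{-C_2}$ for a large absolute constant
$C_2$. Put $t=2K\ln(1/\tau)$, $R=R_*(2t)^d$ and $H=H_R(\varphi)$. By
\eqref{eq:sandwich} and Lemma \ref{lem:basic}(f), $H$ contains
$\{|\wh S|>\tau\}$. Also $|H|\le R^{2b}Z(\psi)$. Take
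\[
m=\bigl\lceil4\tau^{-2}\ln(16R^{2b}/\tau)\bigr\rceil,
\qquad\text{so that}\qquad m+2m_1\le b\,(\lambda\Gamma(\lambda))^C .
\]
Define $F(\theta)=\wh S_m(\theta)$ if $\theta\in H$ and
$|\wh S_m(\theta)|\ge2\tau$, and $F(\theta)=0$ otherwise. Output a member
$\wt S$ of $\mathcal C$ whose Fourier transform is closest to $F$ in
$L^2(\T)$, up to an additive $\sqrt{\tau Z(\varphi)/R_*}\le\sqrt{\tau
Z(\psi)}$.

Where $|\wh S|>\tau$, we have $\E|F-\wh S|^2\le2/m+8\tau^2\le10\tau^2$. Where
$|\wh S|\le\tau$, the value $F(\theta)$ is zero unless $\theta\in H$ and
$|\wh S_m(\theta)-\wh S(\theta)|\ge\tau$. By Hoeffding's inequality, the last
event has probability at most $4e^{-m\tau^2/4}$. Since
$\min\{\tau^2,|\wh S|^2\}\le\tau e^{-\psi/(2K)}$,
\[
\E\int_\T|F-\wh S|^2\le10\tau\,Z(\psi/(2K))+16e^{-m\tau^2/4}|H|
\le11\tau\,\Gamma(2K)Z(\psi).
\]
So, with probability at least $0.95$, Parseval's identity gives
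$\|S-\wt S\|_2^2\le C\tau\,\Gamma(2K)Z(\psi)$.

By \eqref{eq:bohr}, some translate $B$ of $\Lambda(\{\psi\le\eps/(8K)\})$
satisfies $\Pr[S\notin B]\le\eps/4$. By Lemma \ref{lem:basic}(d),
$\#B\le8\Gamma(32\lambda)/Z(\psi)$. Since $\lambda\ge2K\ge2$, we have
$\Gamma(2K)\Gamma(32\lambda)\le\Gamma(\lambda)^7$. Now \eqref{eq:window} and
Cauchy--Schwarz give
$\tv(S,\wt S)\le\eps/4+C\sqrt{\tau\,\Gamma(\lambda)^7}\le\eps$. \qed

\subsection{Part (ii): A Kernel Adapted to the Halo}\label{app:kernel}

Here hidden constants may depend on $\D$, $K$ and $\beta$. Let $\varphi_-$ and
$\varphi_+$ be the pointwise infimum and supremum of all energies that are
$R_*$-close to $\varphi$. Then $\varphi_-\le\psi\le\varphi_+$.

\paragraph{The window.}
Let $L=\lceil\log_2(10^4K/\eps)\rceil$ and
$\Lambda_l=\Lambda(\{\varphi_+\le2^{-l}\})$, and put
$U=\bigcup_{l=0}^L\Lambda_l$. The set $\{\varphi_+\le2^{-l}\}$ is a core of
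$\varphi$. So Lemma \ref{lem:core} gives
$\#\Lambda_l=O(2^{\beta l}/Z(\varphi))$ and
$\#U=O(\eps^{-\beta}/Z(\varphi))$. Draw one more sample $S_0$ and let
$B=S_0+U$. By \eqref{eq:bohr} and Markov's inequality, with probability at
least $0.99$ over $S_0$,
\begin{equation}\label{eq:tail}
\Pr[S\notin B]\le\eps/10 .
\end{equation}

\paragraph{The kernel.}
For $t\ge1$, let $w=\min\{1,(2-\sqrt{\varphi_-/t})_+\}$, and let
$\kappa\in\ell^2(\ints)$ be the real function with $\wh\kappa=w$. We have
$w=1$ on $\{\psi\le t\}$, so
\[
\|\kappa*S-S\|_2^2\le\int_{\{\psi>t\}}e^{-\psi/K}
=O\bigl(e^{-t/(2K)}Z(\varphi)\bigr).
\]
By Cauchy--Schwarz, we can choose $t=O(\log(1/\eps))$, independently of $S$,
$\varphi$ and $S_0$, such that
\begin{equation}\label{eq:bias}
\|\kappa*S-S\|_{\ell^1(B)}\le\eps/10 .
\end{equation}
The function $w$ vanishes outside $H=\{\varphi_-<4t\}$, and Lemma
\ref{lem:basic}(f) gives $|H|\le(R_*(8t)^d)^bZ(\varphi)$. This is $Z(\varphi)$
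times a power of $\log(1/\eps)$, up to a constant. By subadditivity,
$|w(x+\theta)-w(x)|^2\le\varphi_+(\theta)$. Parseval's identity therefore
gives
\begin{equation}\label{eq:kernel}
\sum_y\kappa(y)^2\le|H|,\qquad
\sum_y\kappa(y)^2|1-\chi(\theta y)|^2\le2|H|\,\varphi_+(\theta).
\end{equation}

\paragraph{The sampling error.}
Let $V(x)=\E\kappa(x+S_0-S)^2$, with $S$ and $S_0$ independent. By
\eqref{eq:kernel} and \eqref{eq:sandwich},
\[
\sum_xV(x)\le|H|,\qquad
\sum_xV(x)|1-\chi(\theta x)|^2\le4|H|\varphi_+(\theta)+4K|H|\psi(\theta)
\le8K|H|\varphi_+(\theta).
\]
Averaging over $\{\varphi_+\le2^{-l}\}$ shows that $V$ has mass at most
$8K|H|2^{-l}$ outside $\Lambda_l$. Given $S_0$, the variance of
$(\kappa*S_m)(S_0+x)$ is at most $m^{-1}\E[\kappa(x+S_0-S)^2\mid S_0]$. We
apply Jensen's inequality, and then Cauchy--Schwarz on each set
$\Lambda_l\setminus\bigcup_{j<l}\Lambda_j$, to get
\[
\E\|\kappa*S_m-\kappa*S\|_{\ell^1(B)}\le\sum_{x\in U}\sqrt{\frac{V(x)}m}
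\le\sum_{l=0}^L\sqrt{\frac{16K|H|\,2^{-l}\,\#\Lambda_l}m}.
\]
The last sum is at most $\sqrt{\max\{1,\eps^{1-\beta}\}/m}$ times a constant
and a power of $\log(1/\eps)$. So a suitable
$m=\wt O(\eps^{-\max\{2,1+\beta\}})$ makes this error at most $\eps/10$ with
probability $0.95$.

Output a member $\wt S$ of $\mathcal C$ that is closest to $\kappa*S_m$ in
$\ell^1(B)$, up to $\eps/10$. Then $\|S-\wt S\|_{\ell^1(B)}\le\eps/2$ by
\eqref{eq:bias}. We conclude by \eqref{eq:window} and \eqref{eq:tail}. \qed

\section{The Proof of Theorem \ref{thm:cover} (Proper Covering)}
\label{app:cover}

We may assume $\eps\le1/2$. Hidden constants, other than those in the exponent
of $n$, may depend on $\D$ and $K$.

\paragraph{Step 1: All the sums live on one set of polynomial size.}
Every $q_P$ is $3$-close to the zero energy. So $q_P\le\delta$ on
$A_\delta=\Core_3(0,\delta)$ for all $P\in\D$, and
$|A_\delta|=\Omega(\delta^d)$ by Lemma \ref{lem:core}. In particular,
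\[
P(0)\ge\sum_xP(x)^2=\int_\T(1-q_P)\ge|A_{1/2}|/2=\Omega(1).
\]
By \eqref{eq:q}, $q_P(\theta)\ge\frac12P(0)\E|1-\chi(\theta X)|^2$ for
$X\sim P$. Minkowski's inequality now gives
$\E|1-\chi(\theta S)|^2=O(n^2\delta)$ for all $S\in\mathcal C$ and
$\theta\in A_\delta$. Take $\delta$ to be a small constant times $n^{-2}$. Then
$F=\Lambda(A_\delta)$ has $O(n^{2d})$ elements, and $2m_1+1$ samples of any
$S\in\mathcal C$ all lie in $F$ with probability at least $0.9$.

\paragraph{Step 2: Polynomially many types.}
Use the construction of Appendix \ref{app:kernel} with $\beta=d$. Each tuple
in $F^{2m_1+1}$ determines a pair $(\varphi,S_0)$, which we call a
\emph{type}. There are $O(n^{Cd^2b})$ types. Say that $S\in\mathcal C$
\emph{fits} a type if its energy is $R_*$-close to $\varphi$ and
\eqref{eq:tail} holds. By Step 1, Lemma \ref{lem:locate} and \eqref{eq:tail},
samples of $S$ produce with positive probability a type that $S$ fits. So
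every $S\in\mathcal C$ fits some type.

\paragraph{Step 3: Covering one type.}
Fix a type that some sum fits, with window $B$ and kernel $\kappa$. The
operator $T:\ell^2(\ints)\to\ell^2(B)$, $Tf=(\kappa*f)|_B$, has norm at most
$1$. Its squared Hilbert--Schmidt norm is at most
$\#B\cdot|H|\le\poly(1/\eps)$. By \eqref{eq:sandwich}, all sums that fit the
type satisfy $\|S\|_2\le r_0$, for some $r_0=O(\sqrt{Z(\varphi)})$. Put
$r_1=\eps/(10\sqrt{\#B})$, so that $r_0/r_1\le\poly(1/\eps)$.

Let $W$ be the span of the right singular vectors of $T$ with singular value
above $r_1/r_0$. The Hilbert--Schmidt bound gives $\dim W\le\poly(1/\eps)$. So
the ball of radius $r_0$ in $W$ splits into $2^{\poly(1/\eps)}$ cells of
diameter at most $r_1$. If $S$ and $\wt S$ fit the type and project into the
same cell, then $\|T(S-\wt S)\|_2\le3r_1$. By \eqref{eq:window},
\eqref{eq:tail} and \eqref{eq:bias},
\[
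\tv(S,\wt S)\le\eps/10+2\eps/10+3r_1\sqrt{\#B}\le\eps .
\]
Choosing one member of $\mathcal C$ for each type and each occupied cell gives
the cover. \qed

\section{Applications and Examples}

In this appendix we represent $\theta\in\T$ in $[-1/2,1/2]$. We often use the
fact that $Z(\varphi)\le R\,Z(\psi)$ when $\varphi$ is $R$-close to $\psi$.

\subsection{The Proof of Theorem \ref{thm:unimodal} (Unimodal Families)}

\paragraph{Step 1: Comparing $q_P$ with $G_P$.}
A unimodal $P$ is a nonnegative combination of indicators of nested intervals.
For nested intervals $I,J$, the size of $I\cap(J+y)$ is nonincreasing in
$y\ge0$. Hence $\Pr[X-X'=y]$ is nonincreasing in $y\ge0$, which is the
discrete form of an observation in \cite{HL54}. On $y\ge1$ it is therefore a
nonnegative combination of indicators of sets $\{1,\dots,k\}$. We claim that
\begin{equation}\label{eq:qG}
\tfrac12\,G_P\bigl(1/(2|\theta|)\bigr)\le q_P(\theta)
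\le5\,G_P\bigl(1/(2|\theta|)\bigr)\qquad(\theta\ne0).
\end{equation}
The upper bound follows from $1-\cos2\pi x\le5\min\{1,4x^2\}$. For the lower
bound it suffices to show that
$\sum_{y=1}^k(1-\cos2\pi\theta y)\ge\frac12\sum_{y=1}^k\min\{1,4\theta^2y^2\}$.
If $k|\theta|\le1/2$, this holds term by term. Otherwise,
\[
\sum_{y=1}^k\cos2\pi\theta y
=\frac12\left(\frac{\sin((2k+1)\pi\theta)}{\sin\pi\theta}-1\right)
\le\frac1{4|\theta|}<\frac k2 .
\]

\paragraph{Step 2: The halo exponent is always finite.}
By \eqref{eq:qG}, every energy satisfies
$\varphi(\theta')\le10\varphi(\theta)$ when $|\theta'|\le|\theta|$. So
$\varphi(\theta)<1$ implies $2|\theta|\le e^{10}Z(\varphi)$. Hence
$|H_R(\psi)|\le e^{10}R\,Z(\psi)$, and $b\le16$.

\paragraph{Step 3: Sufficiency.}
Assume \eqref{eq:feller}. For $\lambda\ge1$ let $s=(10A\lambda)^{1/\alpha}$.
By \eqref{eq:qG}, $\lambda\psi(\theta/s)\le\psi(\theta)$ for every energy
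$\psi$. A change of variables gives $Z(\lambda\psi)\ge Z(\psi)/s$. Thus
$\Gamma(\lambda)\le(10A\lambda)^{1/\alpha}$, and Theorem \ref{thm:learn}(ii)
applies with $\beta=1/\alpha$.

\paragraph{Step 4: Necessity.}
If $\D$ is stably learnable, then $d<\infty$. Fix $P\in\D$ that is not a point
mass, fix $s,t\ge1$, and let $\psi=q_P/G_P(t)$. By \eqref{eq:qG}, $\psi\le5$
on $|\theta|\le1/(2t)$, so $Z(\psi)\ge e^{-5}/t$. Put
$\delta=16d\,(e^5/s)^{1/d}$. If $\delta\le1$, then
$|\{\psi\le\delta\}|\ge1/(st)$ by Lemma \ref{lem:basic}(d). This closed set
therefore contains a point with $2|\theta|\ge1/(st)$, and \eqref{eq:qG} gives
$G_P(st)\le2\delta\,G_P(t)$. If $\delta>1$, the same inequality holds because
$G_P$ is nonincreasing. This is \eqref{eq:feller} with $\alpha=1/d$. \qed

\subsection{Zipf Distributions}

\begin{corollary}\label{cor:zipf}
Fix $\alpha>0$ and $K>1$. Let $\D$ consist of the laws $P(x)\propto x^{-a}$ on
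$\{1,2,\dots\}$, for all $a\ge1+\alpha$. Then
$m_K(\eps)=\wt\Theta(\eps^{-\max\{2,1+1/\alpha\}})$.
\end{corollary}

\begin{proof}
Constants may depend on $\alpha$ and $K$. For the upper bound we may assume
$\alpha\le1$. We have $|X-X'|\le\max\{X,X'\}-1$, with equality when $X'=1$,
and $P(1)=\Omega(1)$. So $G_P(t)$ is within constant factors of
$\sum_{x\ge2}x^{-a}\min\{1,x^2/t^2\}$. On $x\ge2$, the function $x^{-a}$ is a
nonnegative combination of the functions $x^{-1-\alpha}\mathbf 1\{x\le k\}$
with $2\le k\le\infty$. For each of these, the sum is within constant factors
of $\min\{t,k\}^{2-\alpha}/t^2$. This expression is nonincreasing in $t$ even
after multiplication by $t^\alpha$. So \eqref{eq:feller} holds, and Theorem
\ref{thm:unimodal} applies.

For the lower bound, take a single term with $a=1+\alpha$. Reweighting two of
its atoms gives the usual $\Omega(\eps^{-2})$ bound for estimating a bias.
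Next, group the integers of $[2N,4N)$ into $N$ pairs $(x,x+1)$. Within each
pair, move mass $(1-1/K)P(x+1)$ in either direction. The Gilbert--Varshamov
bound yields $e^{N/8}$ reweightings at pairwise distance
$\Omega(N^{-\alpha})$, each with KL divergence $O(N^{-\alpha})$ from $P$.
Taking $N$ to be a small multiple of $\eps^{-1/\alpha}$ in \eqref{eq:fano}
gives $m_K(\eps)=\Omega(\eps^{-1-1/\alpha})$.
\end{proof}

\subsection{Families with Finite Variance}

\begin{corollary}\label{cor:variance}
Let $V\ge1$, and suppose that $\Var(X)\le V\Pr[X\ne X']$ for all $P\in\D$ and
independent $X,X'\sim P$. Then $d,b=O(\log2V)$ and
$m_K(\eps)\le\poly(KV/\eps)$. For fixed $V$ and $K$, we have
$m_K(\eps)=\wt O(\eps^{-2})$.
\end{corollary}

\begin{proof}
Write an energy $\psi$ as in \eqref{eq:levy}, and let $u$ be the total mass of
$\nu$. Then $\sum_yy^2\nu(y)\le2Vu$, so at least half of the mass lies on
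$|y|\le2\sqrt V$. With $\|x\|_\T$ the distance from $x$ to the nearest
integer,
\[
4u\min_{1\le y\le2\sqrt V}\|y\theta\|_\T^2\le\psi(\theta)\le4\pi^2Vu\,\theta^2 .
\]
Therefore $c/\sqrt{V(1+u)}\le Z(\psi)\le C\sqrt{V/(1+u)}$, and
$\Gamma(\lambda)\le CV\sqrt\lambda$. Moreover, $\varphi(\theta)<1$ implies
$\|y\theta\|_\T\le C\sqrt V\,Z(\varphi)$ for some $1\le y\le2\sqrt V$. Hence
$|H_R(\psi)|\le CVR\,Z(\psi)$. Now apply both parts of Theorem
\ref{thm:learn}.
\end{proof}

In \cite{KSZ22} the fourth central moments are at most $B$. In their general
setting no atom exceeds $1-\gamma$, so $V=\max\{1,\sqrt B/\gamma\}$ works. For
exponential families they assume $\Var(X)\ge\gamma$. Cauchy--Schwarz then
gives $\Pr[X\ne X']\ge\Var(X)^2/(2B)$, so $V=\max\{1,2B/\gamma\}$ works. None
of their other assumptions is needed for the sample bound.

\subsection{Single Distributions and Sparse Supports}

\paragraph{A single distribution.}
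Let $\D=\{P\}$, with $P$ arbitrary. The sets $\{\varphi<1\}$ are nested, and
each has measure at most $eZ(\varphi)$. So $b\le3$. The number $Z(tq_P)$ is
the probability that the rate-one random walk with step $X-X'$ is at its
starting point at time $t$. By Theorem \ref{thm:main}, shifted sums of
reweightings of $P$ are learnable if and only if doubling $t$ always reduces
this probability by at most a bounded factor.

\paragraph{Sparse supports.}
Let $\D$ consist of all distributions on a given set of $k$ integers, so that
$\D_K=\D$. By the proof of Lemma \ref{lem:basic}(a), $(\T,\sqrt\psi)$ maps
isometrically into a Euclidean space of dimension at most $k^2$. So
$\{\psi\le4u\}$ is covered by $5^{k^2}$ translates of $\{\psi\le u\}$, and
$d\le3k^2$. For fixed $k$ and fixed $\eps\le c_0/2$, Theorems \ref{thm:lower}
and \ref{thm:learn} give $m(\D,\eps)=\Theta(b)$ for each individual support
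set, whereas \cite{DLS18} determines the worst case over support sets. The
lower bound of \cite{DLS18} for $k=4$ shows in turn that $b$ is not bounded by
any function of $d$.

\end{document}
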